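# Necessary and sufficient conditions for the asymptotic normality of the conditional moment estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional extreme-value index describes the right tail of a response given a covariate. Stupfler (2013) proved that a local moment estimator of this index, based on $k$ exceedances, is asymptotically normal in the three max-domains of attraction. Besides the usual second-order assumptions, he required a normalized oscillation of the conditional tail quantiles to be $o(k^{-1/2})$. We replace this requirement by an exact criterion. Assuming that the conditional log-excesses have asymptotically a common generalized Pareto shape, we characterize consistency. Under a further condition on the bias and variability of these shapes, we characterize asymptotic normality. Both criteria concern the relative dispersion of the conditional mean log-excess, whose critical order for normality is $k^{-1/4}$. Stupfler's theorems are special cases. For Hall-type short tails, when the Hölder exponent of the endpoint is at most that of the index, the rate of convergence improves by a power of the sample size. An example shows that no tuning of the estimator does better in general. In the same setting, a within-cell version of the estimator gains a further power with the same asymptotic variance.

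**AMS Subject Classifications:** 62G05, 62G20, 62G30, 62G32.

**Keywords:** Extreme-value index, moment estimator, random covariate, heterogeneity, consistency, asymptotic normality.

## 1 Introduction

Floods, large insurance claims and market crashes are governed by the far right tail of a distribution. The possible limit laws of normalized maxima are indexed, up to location and scale, by one real number $\gamma$, the extreme-value index. It is positive in the Fréchet domain of attraction, zero in the Gumbel domain and negative in the Weibull domain. The moment estimator of Dekkers *et al.* [5] estimates $\gamma$ whatever its sign; see de Haan and Ferreira [11].

When a random covariate $X$ is recorded, the index becomes a function $\gamma(x)$, usually estimated by pooling the observations whose covariates are close to $x$. For heavy tails, see for instance Gardes and Stupfler [9] and, for time series, Li and Peng [14]. For an index of arbitrary sign, Daouia *et al.* [3] studied kernel Pickands estimators, Stupfler [17] and Goegebeur *et al.* [10] studied local moment estimators, and Gardes [8] gave a general consistent construction. The central limit theorems of [3] and [17] require the pooled tails to agree, after normalization, up to $o(k^{-1/2})$, where $k$ is the number of exceedances. This is restrictive in the Weibull domain, where the normalization magnifies every variation of the endpoint.

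A related literature treats non-identically distributed data. Einmahl *et al.* [6] showed that proportional heavy tails can be pooled safely. Einmahl and He [7], He and Einmahl [13] and Daouia *et al.* [4] allow much stronger heterogeneity, and [13] covers the moment estimator. Their target is the index of the average distribution, which need not be $\gamma(x)$. To our knowledge, none of these works determines how much heterogeneity a local estimator of $\gamma(x)$ can tolerate.

We answer this question for the estimator of [17]. Under conditions $(C_1)$ and $(C_2)$ below on the individual conditional distributions, Theorem 2 gives a necessary and sufficient condition for a Gaussian limit at rate $\sqrt k$, and identifies the limit. It contains Theorem 2 of [17]. Heterogeneity of the scale of the excesses turns out to matter only through its square, so that the tolerance is $k^{-1/4}$ rather than $k^{-1/2}$. Theorem 3 relaxes this tolerance further for a modified estimator. For example, take a real covariate, Lipschitz parameters, $\gamma(x)=-1$ and second-order exponent $r=1$ in the model of Section 4. The exponent of $n$ in the rate is then $1/5$ under the oscillation condition of [17], $2/9$ for the same estimator under our criterion, and $1/4$ for the modified estimator, up to arbitrarily slowly diverging factors.

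Two classical ideas underlie these results. The first is that mixing over a scale parameter makes a distribution more dispersed, as in the work of Proschan [15] on exponential mixtures. The second is to estimate a variance from differences of neighboring observations, as in Rice [16].

Section 2 defines the estimators and Section 3 states the main results. Section 4 applies them to explicit models. The main proofs are in Section 5, and the lemmas they use are proved in Section 6.

## 2 Estimation of the conditional extreme-value index

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in E\times(0,\infty)$, where $E$ is a metric space. Write $F(\cdot|x')$ for the distribution function of $Y$ given $X=x'$, and $U(\cdot|x')$ for the left-continuous inverse of $1/(1-F(\cdot|x'))$. Fix $x\in E$ and set $\gamma=\gamma(x)$, $\gamma_+=\gamma\vee0$ and $\gamma_-=\gamma\wedge0$. The domain of attraction condition at $x$ is:

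$(M_1)$ For some positive function $a(\cdot|x)$ and all $z>0$,
$$\lim_{t\to\infty}\frac{U(tz|x)-U(t|x)}{a(t|x)}=K_\gamma(z):=\int_1^z y^{\gamma-1}\,dy .$$

Let $B$ be the closed ball with center $x$ and radius $h$. Put $n_x=n\mathbb P(X\in B)$ and $m=n_x/k$. Throughout, $h=h(n)$ and the integer $k=k(n)$ are nonrandom and *admissible*, meaning that
$$h\to0,\qquad k\to\infty,\qquad m\to\infty .$$
The distribution function and tail quantile function of $Y$ given $X\in B$ are denoted by $F_h(\cdot|x)$ and $U_h(\cdot|x)$.

Among the observations with covariate in $B$, call *exceedances* the $k$ with the largest responses. Let $L_1,\dots,L_k$ be the logarithms of the ratios of these responses to the $(k+1)$th largest one. The estimator of [17] can be written
$$\widehat\gamma_n=M_1+\phi\left(\frac{M_2}{M_1^2}\right),\qquad M_j=\frac1k\sum_{i=1}^kL_i^j,\qquad \phi(y)=\frac12-\frac1{2(y-1)} .$$

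To define our modification, partition $B$ into nonrandom measurable cells $B_1,\dots,B_J$. If exceedances $i\ne j$ lie in the same cell and this cell contains $N$ exceedances, set $w_{ij}=1/(N-1)$. Otherwise set $w_{ij}=0$. The *within-cell moment estimator* is
$$\widetilde\gamma_n=M_1+\phi\left(\frac{\sum_{i,j}w_{ij}L_i^2}{\sum_{i,j}w_{ij}L_iL_j}\right).$$
Both estimators may be given any value when these expressions are undefined.

We recall the results of [17]. Let $q=a/U$ and, for some $\iota>0$,
$$\omega_n=\sup\left\{\left|\log\frac{U_h(z|x)}{U(z|x)}\right|:\ \frac m{1+\iota}\le z\le n_x^{1+\iota}\right\}.$$
Theorem 1 of [17] gives consistency under $(M_1)$ and $\omega_n/q(m|x)\to0$. Theorem 2 of [17] imposes on $F(\cdot|x)$ the hypotheses of the unconditional result [11, Theorem 3.5.4]. These are a second-order condition with parameter $\rho\ne\gamma$, and the convergence of $\sqrt k\,Q(m|x)$ to a finite limit, where $Q$ is the second-order auxiliary function of $\log U$. It also assumes
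$$\sqrt k\,\omega_n/q(m|x)\to0. \tag{1}$$
Its conclusion is that $\sqrt k(\widehat\gamma_n-\gamma)$ has the same Gaussian limit as without covariates. The variance of this limit is
$$V(\gamma)=\begin{cases}1+\gamma^2&\text{if }\gamma\ge0,\\[1mm] \dfrac{(1-\gamma)^2(1-2\gamma)(1-\gamma+6\gamma^2)}{(1-3\gamma)(1-4\gamma)}&\text{if }\gamma<0.\end{cases}$$

## 3 Main results

Our conditions involve a label $\Xi$ and a truncation sequence $z_n\in(1,\infty]$ with $z_n/k\to\infty$. The case of interest is $\Xi=X$ and $z_n=\infty$. To recover the results of [17], we also allow $\Xi$ to be constant, in which case $U(\cdot|\Xi)$ means $U_h(\cdot|x)$.

For $s\in(0,1)$, let
$$y_s=U_h(1/s|x),\qquad p_s(\xi)=\mathbb P(Y>y_s\mid X\in B,\ \Xi=\xi),$$
and let $\pi_s$ be the law of $\Xi$ given $X\in B$ and $Y>y_s$. If $F_h(\cdot|x)$ has atoms, ties are broken as in the proof of Lemma 1, so that exceeding $y_s$ has conditional probability exactly $s$.

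Let $T$ be standard Pareto, that is, $\mathbb P(T>z)=1/z$ for $z\ge1$. For $p_s(\xi)>0$, define
$$\Lambda_s(z|\xi)=\log U\left(\frac{z\wedge z_n}{p_s(\xi)}\,\Big|\,\xi\right)-\log y_s .$$
Apart from the truncation, $\Lambda_s(T|\xi)$ has the law of the log-excess over $y_s$ given $\Xi=\xi$. Put
$$e_s(\xi)=\mathbb E\Lambda_s(T|\xi),\qquad \kappa_s(\xi)=\frac{\mathbb E\Lambda_s^2(T|\xi)}{e_s^2(\xi)},\qquad \Gamma_s(\xi)=e_s(\xi)+\phi(\kappa_s(\xi)).$$
Thus $\Gamma_s(\xi)$ is the population value of the moment estimator for a single conditional distribution. We measure heterogeneity by
$$\delta_s(\xi)=\frac{e_s(\xi)}{\operatorname{med}(e_s)}-1,$$
where $\operatorname{med}$ denotes the smallest median under $\pi_s$.

Finally, let $S$ be such that $\mathbb P(X\in B)\,S$ has the $\mathrm{Beta}(k+1,n-k)$ law. This is the level of the random threshold, and $mS\xrightarrow{\mathbb P}1$. **We omit the subscript $s$ when $s=S$.** A condition of the form $f_n(S)\xrightarrow{\mathbb P}0$ is the nonrandom requirement $\mathbb E(|f_n(S)|\wedge1)\to0$. It holds as soon as $f_n(s_n)\to0$ for every nonrandom sequence $s_n\sim1/m$.

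### 3.1 Weak consistency

Let $\zeta(z)=(1-\gamma_-)K_{\gamma_-}(z)$, so that $\zeta(T)$ is generalized Pareto with mean 1. Set
$$\kappa_0=\mathbb E\zeta^2(T)=1+\frac1{1-2\gamma_-},\qquad \chi=\kappa_0\phi'(\kappa_0)=(1-\gamma_-)(1-2\gamma_-),$$
and note that $\phi(\kappa_0)=\gamma_-$. Our first-order condition is the following, where $\|\cdot\|_4$ is the $L^4$ norm with respect to $T$.

$(C_1)$ With probability tending to 1, $0<e<\infty$ holds $\pi$-almost everywhere, and
$$\eta:=\operatorname*{ess\,sup}_{\xi\sim\pi}\left\{|e(\xi)-\gamma_+|+\left\|\frac{\Lambda(T|\xi)}{e(\xi)}-\zeta(T)\right\|_4\right\}\xrightarrow{\mathbb P}0 .$$

**Theorem 1.** *Assume $(C_1)$. Then $\widehat\gamma_n\xrightarrow{\mathbb P}\gamma$ if and only if $\mathbb E_\pi(\delta^2\wedge k)\xrightarrow{\mathbb P}0$.*

Condition $(C_1)$ follows from a locally uniform version of $(M_1)$ which involves no rate:

$(M_1^*)$ The function $F(\cdot|x')$ is continuous for $x'$ in a neighborhood of $x$, and $F(y|x')\to F(y|x)$ for all $y$ as $x'\to x$. Moreover, for some positive functions $a(\cdot|x')$ and all $z>0$, $[U(tz|x')-U(t|x')]/a(t|x')\to K_\gamma(z)$ as $(t,x')\to(\infty,x)$.

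Here and below, such joint limits allow $x'=x$.

**Proposition 1.** *Under $(M_1^*)$, condition $(C_1)$ holds with $\Xi=X$ and $z_n=\infty$ for all admissible $(k,h)$.*

If $\gamma>0$, then $(C_1)$ forces $\delta\to0$ uniformly. Under $(M_1^*)$ the estimator is therefore consistent in the Fréchet domain however slowly $h$ tends to 0. When $\gamma<0$ the criterion can fail; see Proposition 3.

### 3.2 Asymptotic normality

We now control the average of the individual biases and the variability of the shapes:

$(C_2)$ For some $b\in\mathbb R$, $\ \sqrt k\,(\mathbb E_\pi\Gamma-\gamma)\xrightarrow{\mathbb P}b$ and $\sqrt k\operatorname{Var}_\pi(\kappa)\xrightarrow{\mathbb P}0$.

**Theorem 2.** *Assume $(C_1)$ and $(C_2)$. Then $\sqrt k(\widehat\gamma_n-\gamma)$ converges in distribution to a Gaussian law if and only if there is $\tau\in[0,\infty)$ such that*
$$k\,\pi(\delta>tk^{1/4})\xrightarrow{\mathbb P}0\ \text{ for all }t>0\qquad\text{and}\qquad\sqrt k\operatorname{Var}_\pi(\delta\wedge k^{1/4})\xrightarrow{\mathbb P}\tau. \tag{2}$$
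*In that case*
$$\sqrt k(\widehat\gamma_n-\gamma)\xrightarrow{d}\mathcal N\big(b+(1-\gamma_-)(1-2\gamma_-)\tau,\ V(\gamma)\big).$$
*In particular, convergence to $\mathcal N(b,V(\gamma))$ holds if and only if*
$$\sqrt k\ \mathbb E_\pi(\delta^2\wedge\sqrt k)\xrightarrow{\mathbb P}0. \tag{3}$$

To see where the square comes from, suppose that $\kappa\equiv\kappa_0$. The population value of $M_2/M_1^2$ for the pooled excesses is then $\kappa_0[1+\operatorname{Var}_\pi(e)/(\mathbb E_\pi e)^2]$. The perturbation is quadratic, which gives the larger tolerance. It is also nonnegative, which makes a converse possible.

The next result shows that Theorems 1 and 2 contain those of [17].

**Proposition 2.** *Take $\Xi$ constant, so that $\delta\equiv0$, and $z_n=kn_x^{\iota/2}$. The hypotheses of [17, Theorem 1] imply $(C_1)$. Those of [17, Theorem 2] imply $(C_1)$ and $(C_2)$, with $b$ the asymptotic mean given there.*

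For the within-cell estimator, only the heterogeneity inside each cell has to be $o(k^{-1/4})$. Write $\operatorname{osc}_A(f)=\sup_Af-\inf_Af$ and $\operatorname{osc}=\operatorname{osc}_B$. In the next statement, $\pi$-null sets may be ignored.

**Theorem 3.** *Let $\Xi=X$ and let $F_h(\cdot|x)$ be continuous. Assume $(C_1)$, $(C_2)$, $J=o(k)$ and*
$$\operatorname{osc}(\kappa)=O_{\mathbb P}(k^{-1/2}),\qquad\operatorname{osc}(\delta)=o_{\mathbb P}(1),\qquad\max_{j\le J}\operatorname{osc}_{B_j}(\delta)=o_{\mathbb P}(k^{-1/4}).$$
*Then $\sqrt k(\widetilde\gamma_n-\gamma)\xrightarrow{d}\mathcal N(b,V(\gamma))$.*

## 4 Examples and rates of convergence

In this section $\Xi=X$ and $z_n=\infty$. For $\gamma\neq0$ we use a conditional version of the model of Hall [12]. If $\gamma>0$, let $\Psi=U$. If $\gamma<0$, let $g(x')=\log U(\infty|x')$ be the log-endpoint, assumed finite near $x$, and let $\Psi(t|x')=g(x')-\log U(t|x')$.

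$(H)$ For $x'$ near $x$, $U(\cdot|x')$ is continuous and strictly increasing, and
$$\Psi(t|x')=c(x')\,t^{\gamma(x')}\left[1+(\theta+o(1))\,t^{-r(x')}\right]\quad\text{as }(t,x')\to(\infty,x).$$
Here $\theta\in\mathbb R$, the function $c$ is positive and continuous at $x$, and $r:=r(x)>0$. If $\gamma<0$, we require $r\le|\gamma|$.

The value $\theta=0$ is allowed, so the last requirement does not exclude smaller remainders. Let $\varepsilon_n=m^{|\gamma|}\operatorname{osc}(g)$ if $\gamma<0$, and $\varepsilon_n=0$ if $\gamma>0$. Consider the conditions
$$[\operatorname{osc}(\gamma(\cdot))+\operatorname{osc}(r(\cdot))]\log m\to0,\qquad\varepsilon_n\to0, \tag{4}$$
$$\sqrt k\,m^{-r}\to\lambda<\infty,\qquad\sqrt k\operatorname{osc}(\gamma(\cdot))=O(1),\qquad\sqrt k\,\mathbb E[\gamma(X)-\gamma\mid X\in B]\to b_0, \tag{5}$$
and the constant
$$C_0=\begin{cases}\theta\,\dfrac{r(r-\gamma-\gamma r)}{\gamma(1+r)^2}&\text{if }\gamma>0,\\[3mm] \theta\,\dfrac{\chi\, r(r-\gamma)}{\gamma(1-\gamma+r)(1-2\gamma+r)}+\dfrac{|\gamma|c(x)}{1-\gamma}\mathbb 1_{\{r=|\gamma|\}}&\text{if }\gamma<0.\end{cases}$$

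**Corollary 1.** *Assume $(H)$, (4) and (5), and let $b=\lambda C_0+b_0$.*

*(i) If $\gamma>0$, then $\sqrt k(\widehat\gamma_n-\gamma)\xrightarrow d\mathcal N(b,V(\gamma))$.*

*(ii) If $\gamma<0$, then $\sqrt k(\widehat\gamma_n-\gamma)$ has a Gaussian limit if and only if*
$$\tau_n=\sqrt k\,m^{2|\gamma|}\operatorname{Var}(g(X)\mid X\in B)/c^2(x)$$
*has a finite limit $\tau$. The limit law is then $\mathcal N(b+\chi\tau,V(\gamma))$.*

*(iii) If $\gamma<0$, $J=o(k)$ and $k^{1/4}m^{|\gamma|}\max_j\operatorname{osc}_{B_j}(g)\to0$, then $\sqrt k(\widetilde\gamma_n-\gamma)\xrightarrow d\mathcal N(b,V(\gamma))$, whatever the behavior of $\tau_n$.*

For comparison, suppose that $\gamma(\cdot)$ is $\alpha$-Hölder and $g$ is $\beta$-Hölder. The bounds in [17, Section 3.1] yield (1) when $\sqrt k\,h^\alpha\log n_x\to0$ and, if $\gamma<0$, $\sqrt k\,m^{|\gamma|}h^\beta\to0$. They also need a rate of continuity for $c$. Corollary 1 needs no rate for $c$, no product of $\sqrt k$ with a logarithm, and only $k^{1/4}m^{|\gamma|}h^\beta\to0$ for the endpoint. The insensitivity to $c$ in part (i) parallels what is known for the Hill estimator [6, 14].

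To express the gain in terms of $n$, define $\nu(j)$ for $j\ge0$ by
$$\frac1{\nu(j)}=2+\frac1r+d\max\left(\frac1\alpha,\ \frac{j+|\gamma|/r}\beta\right).$$

**Corollary 2.** *Let $E=\mathbb R^d$ with the supremum norm, and let $X$ have a density which is positive and continuous at $x$. Assume $(H)$ with $\gamma<0$. Assume that, near $x$, $\gamma(\cdot)$ is $\alpha$-Hölder, $g$ is $\beta$-Hölder and $r(\cdot)$ is Hölder, where $\alpha,\beta\in(0,1]$. Given $k\to\infty$, choose $h$ so that $m\sim k^{1/(2r)}$.*

*(i) If $\sqrt k=o(n^{\nu(1/2)})$, then $\sqrt k(\widehat\gamma_n-\gamma)\xrightarrow d\mathcal N(C_0,V(\gamma))$. If $\sqrt k\asymp n^{\nu(1/2)}$, then $\widehat\gamma_n-\gamma=O_{\mathbb P}(n^{-\nu(1/2)})$.*

*(ii) Let $j_*=(1/2-2\beta/d)\vee0$. If $\sqrt k=o(n^{\nu(j_*)})$, then $\sqrt k(\widetilde\gamma_n-\gamma)\xrightarrow d\mathcal N(C_0,V(\gamma))$ for a suitable partition of $B$ into congruent cubes.*

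If $\beta\le\alpha$, then $\nu(1)<\nu(1/2)<\nu(j_*)$. The threshold $d=4\beta$ in (ii) is the one familiar from variance estimation with an unknown regression function; see Cai *et al.* [1]. The following example shows that $\nu(1/2)$ is the exact exponent for $\widehat\gamma_n$, and that condition (1) stops at $\nu(1)$.

**Proposition 3.** *Let $\gamma<0$, $0<r\le|\gamma|$, $\beta\in(0,1]$ and $\alpha=1$. Let $X$ be uniform on $[-1,1]^d$ with first coordinate $X^{(1)}$, use the supremum norm, and take $x=0$. Suppose that*
$$\log Y=|X^{(1)}|^\beta-T^\gamma(1-T^{-r}/3),$$
*with $T$ standard Pareto and independent of $X$. For admissible $(k,h)$:*

*(i) $\widehat\gamma_n$ is consistent if and only if $m^{|\gamma|}h^\beta\to0$;*

*(ii) it is never true that $\widehat\gamma_n-\gamma=o_{\mathbb P}(n^{-\nu(1/2)})$;*

*(iii) condition (1) and the bias condition $\sqrt k\,m^{-r}=O(1)$ together force $\sqrt k=o(n^{\nu(1)})$.*

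This optimality statement concerns $\widehat\gamma_n$ only, and we make no minimax claim.

Our last example lies in the Gumbel domain. It is the log-normal model simulated in [17], which Theorem 2 of that paper excludes because $\gamma=\rho=0$.

**Corollary 3.** *Let $\log Y$ given $X=x'$ be $\mathcal N(\mu(x'),\sigma^2(x'))$, with $\mu$ and $\sigma>0$ continuous at $x$. Then $\widehat\gamma_n\xrightarrow{\mathbb P}0$ for all admissible $(k,h)$. If moreover $\sqrt{k/(2\log m)}\to\lambda<\infty$ and $k^{1/4}\operatorname{osc}(\sigma)\to0$, then $\sqrt k\,\widehat\gamma_n\xrightarrow d\mathcal N(\lambda\sigma(x),1)$.*

## 5 Proofs of the main results

We discard events whose probability tends to 0 without further comment. A bar denotes an average over $i=1,\dots,k$. For a random $A_n\ge0$, $O_{\mathbb P}(A_n)$ means $A_nO_{\mathbb P}(1)$, and similarly for $o_{\mathbb P}$.

### 5.1 Weak consistency

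The first lemma separates the scales of the excesses from their shapes.

**Lemma 1.** *On an enlarged probability space there are variables $S$, $\Xi_1,\dots,\Xi_k$ and $T_1,\dots,T_k$ with the following properties.*

- *$S$ has the law given in Section 3 and, given $S<1$, the $\Xi_i$ are independent with law $\pi_S$.*
- *The $T_i$ are independent standard Pareto variables, independent of $\mathcal F=\sigma(S,\Xi_1,\dots,\Xi_k)$.*
- *With probability tending to 1, the exceedances, suitably numbered, have labels $\Xi_i$ and log-excesses $L_i=\Lambda(T_i|\Xi_i)$.*

Write $e_i,\kappa_i,\delta_i$ for the values of $e,\kappa,\delta$ at $\Xi_i$, and let $\zeta_i=\Lambda(T_i|\Xi_i)/e_i$. Given $\mathcal F$, the $\zeta_i$ are independent, with mean 1 and second moments $\kappa_i$. Set
$$u_i=\frac{e_i}{\bar e}-1,\qquad D=\frac1k\sum_iu_i^2,\qquad H=\frac1k\sum_iu_i^2\zeta^2(T_i),\qquad v=\operatorname{Var}_\pi(\kappa),$$
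and
$$G=\frac1{\sqrt k}\sum_i\psi(T_i),\qquad\psi=\gamma_+(\zeta-1)+\phi'(\kappa_0)\left[\zeta^2-\kappa_0-2\kappa_0(\zeta-1)\right].$$
The moments $\mathbb E\zeta^j(T)=j!\,(1-\gamma_-)^j/\prod_{l=1}^j(1-l\gamma_-)$ give $\mathbb E\psi(T)=0$ and $\mathbb E\psi^2(T)=V(\gamma)$. Hence $G\xrightarrow d\mathcal N(0,V(\gamma))$.

**Lemma 2.** *Assume $(C_1)$.*

*(i) We have $M_1\xrightarrow{\mathbb P}\gamma_+$ and $\mathbb P(M_2>M_1^2>0)\to1$. Moreover $H=O_{\mathbb P}(D)$, $D=O_{\mathbb P}(H)$ and $D=O_{\mathbb P}(M_2/M_1^2)$.*

*(ii) If $D=O_{\mathbb P}(1)$, then $M_2/M_1^2=\kappa_0+H+o_{\mathbb P}(1)$.*

*(iii) If $D=o_{\mathbb P}(1)$, then*
$$\widehat\gamma_n=\mathbb E_\pi\Gamma+\frac G{\sqrt k}+\phi'(\kappa_0)H+o_{\mathbb P}(k^{-1/2}+D)+O_{\mathbb P}(v+\sqrt{vD}).$$

The next lemma translates properties of the $u_i$ into properties of the model.

**Lemma 3.** *Assume $(C_1)$.*

*(i) $D\xrightarrow{\mathbb P}0$ if and only if $\mathbb E_\pi(\delta^2\wedge k)\xrightarrow{\mathbb P}0$.*

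*(ii) For $\tau\in[0,\infty)$, condition (2) is equivalent to*
$$\max_iu_i^2=o_{\mathbb P}(\sqrt k)\qquad\text{and}\qquad\sqrt k\,D\xrightarrow{\mathbb P}\tau. \tag{6}$$

*(iii) Condition (2) with $\tau=0$ is equivalent to (3).*

**Proof of Theorem 1.** The map $\phi$ is a homeomorphism from $(1,\infty)$ onto $(-\infty,1/2)$. By Lemma 2(i), consistency is therefore equivalent to $M_2/M_1^2\xrightarrow{\mathbb P}\kappa_0$.

If this convergence holds, Lemma 2(i) gives $D=O_{\mathbb P}(1)$. Lemma 2(ii) then gives $H\xrightarrow{\mathbb P}0$, and so $D\xrightarrow{\mathbb P}0$. Conversely, $D\xrightarrow{\mathbb P}0$ implies $H\xrightarrow{\mathbb P}0$ and hence $M_2/M_1^2\xrightarrow{\mathbb P}\kappa_0$. Thus consistency is equivalent to $D\xrightarrow{\mathbb P}0$, and Lemma 3(i) concludes. ∎

**Proof of Proposition 1.** We suppress $x'$ from the notation and first take limits as $(t,x')\to(\infty,x)$. Dividing $U(4t)-U(2t)$ by $a(t)$ and by $a(2t)$ shows that $a(2t)/a(t)\to2^\gamma$. Hence $f=U/a$ satisfies
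$$f(2t)=(2^{-\gamma}+o(1))\,[f(t)+K_\gamma(2)+o(1)].$$
Fix a small $\epsilon>0$. The inequalities in the next two paragraphs hold for $t$ beyond some $t_0$ and $x'$ in some neighborhood of $x$.

If $\gamma\le0$, then $f(2t)\ge(1-\epsilon)f(t)+K_\gamma(2)/2$. Since $f\ge0$, iteration gives $\liminf f\ge K_\gamma(2)/(2\epsilon)$. Thus $f\to\infty$.

If $\gamma>0$, then $|f(2t)-1/\gamma|\le2^{-\gamma/2}|f(t)-1/\gamma|+\epsilon$. For $t\in[t_0,2t_0]$ we also have
$$f(t)\le\frac{2K_\gamma(4)\,U(2t_0)}{U(4t_0)-U(2t_0)} .$$
This bound remains bounded as $x'\to x$, because $U(\cdot|x)$ is strictly increasing and $U(\cdot|x')$ converges to it at its continuity points. Iteration now gives $f\to1/\gamma$.

In both cases $q=1/f\to\gamma_+$. It follows that $q(2t)/q(t)\to2^{\gamma_-}\le1$ and, for $z\ge1$,
$$\frac{\log U(tz)-\log U(t)}{q(t)}=\frac{\log(1+q(t)[K_\gamma(z)+o(1)])}{q(t)}\to K_{\gamma_-}(z). \tag{7}$$
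Eventually $q(2t)\le2^{1/8}q(t)$. Summing the increments of $\log U$ over dyadic intervals then bounds the left side of (7) by a constant times $z^{1/8}$. So (7) holds in $L^4$ when $z=T$.

Now let $s\sim1/m$. By Pólya's theorem, $F(\cdot|x')\to F(\cdot|x)$ uniformly, so $\operatorname{osc}(p_s)\to0$. Since $\mathbb E[p_s(X)\mid X\in B]=s$, we get $\sup_Bp_s\to0$. If $p_s(x')>0$ and $t=1/p_s(x')$, then $U(t)\le y_s\le U(tz)$ for every $z>1$. By (7), $\log y_s=\log U(t)+o(q(t))$. Therefore $\Lambda_s(T|x')/q(t)\to K_{\gamma_-}(T)$ in $L^4$, uniformly over such $x'\in B$. As $\mathbb EK_{\gamma_-}(T)=1/(1-\gamma_-)$ and $q\to\gamma_+$, this gives $(C_1)$. ∎

### 5.2 Asymptotic normality

**Proof of Theorem 2.** Both sides of the asserted equivalence imply $D\xrightarrow{\mathbb P}0$, by the proof of Theorem 1 and by Lemma 3(ii) respectively. We may therefore assume it. By $(C_2)$, $v+\sqrt{vD}=o_{\mathbb P}(k^{-1/2}+D)$. Since $D=O_{\mathbb P}(H)$, Lemma 2(iii) yields
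$$\sqrt k(\widehat\gamma_n-\gamma)=b+G+(\phi'(\kappa_0)+o_{\mathbb P}(1))\sqrt k\,H+o_{\mathbb P}(1). \tag{8}$$
Put $a_i=u_i^2/\sqrt k$, so that $\sqrt kH=\sum_ia_i\zeta^2(T_i)$ and $\sqrt kD=\sum_ia_i$. Then
$$\mathbb E(\sqrt kH|\mathcal F)=\kappa_0\sqrt kD,\qquad\operatorname{Var}(\sqrt kH|\mathcal F)\le\mathbb E\zeta^4(T)\,\sqrt kD\,\max_ia_i. \tag{9}$$

*Sufficiency.* Under (2), relations (6) and (9) give $\sqrt kH\xrightarrow{\mathbb P}\kappa_0\tau$. The stated limit follows from (8).

*Necessity.* Suppose that the left side of (8) has a Gaussian limit. Then $\sqrt kH$ is tight, and so is $\sqrt kD$.

We first show that $G$ and $\sqrt kH$ are asymptotically independent. The set $I=\{i:u_i^2>1\}$ is $\mathcal F$-measurable and has at most $kD=o_{\mathbb P}(k)$ elements. Also $\sum_{i\notin I}a_i^2\le D$. By the conditional Chebyshev inequality,
$$G=\frac1{\sqrt k}\sum_{i\notin I}\psi(T_i)+o_{\mathbb P}(1),\qquad\sqrt kH=\sum_{i\in I}a_i\zeta^2(T_i)+\kappa_0\sum_{i\notin I}a_i+o_{\mathbb P}(1).$$
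The two main terms are independent given $\mathcal F$. The conditional characteristic function of the first converges in probability to that of $\mathcal N(0,V(\gamma))$.

Consequently, along any subsequence on which $\sqrt kH\xrightarrow dH_\infty$, the limit in (8) is the convolution of $\mathcal N(b,V(\gamma))$ with the law of $\phi'(\kappa_0)H_\infty$. Cramér's theorem [2] states that every convolution factor of a Gaussian law is Gaussian or degenerate. Since $H_\infty\ge0$, it is constant. Its value is determined by the mean of the limit, so it does not depend on the subsequence. Hence $\sqrt kH\xrightarrow{\mathbb P}\kappa_0\tau$ for some $\tau\ge0$.

Let $i_*$ be the first index maximizing $a_i$. Replacing $T_{i_*}$ by an independent copy $T'$ does not change the law of $\sqrt kH$. Both versions converge to the same constant, so
$$a_{i_*}\left[\zeta^2(T_{i_*})-\zeta^2(T')\right]\xrightarrow{\mathbb P}0 .$$
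The bracket has a fixed law with no atom at 0. Thus $\max_ia_i\xrightarrow{\mathbb P}0$, and (9) gives $\sqrt kD\xrightarrow{\mathbb P}\tau$. This is (6), which is equivalent to (2). The last assertion of the theorem follows from Lemma 3(iii). ∎

**Proof of Proposition 2.** Here $p_s=s$. Define $\Lambda^\circ$ and $\Gamma^\circ$ like $\Lambda$ and $\Gamma$, with $U(\cdot|x)$ in place of $U_h(\cdot|x)$. With probability tending to 1, $[1/S,z_n/S]\subset[m/(1+\iota),n_x^{1+\iota}]$, and then $|\Lambda-\Lambda^\circ|\le2\omega_n$.

Under $(M_1)$, $q(\cdot|x)$ is regularly varying and tends to $\gamma_+$ [11, Lemma 1.2.9]. So (7) and its dominating bound hold at $x'=x$, and $\|\Lambda^\circ(T)/q(m|x)-K_{\gamma_-}(T)\|_4\xrightarrow{\mathbb P}0$. If $\omega_n/q(m|x)\to0$, we obtain $(C_1)$ and
$$\Gamma-\Gamma^\circ=O_{\mathbb P}(\omega_n/q(m|x)). \tag{10}$$

Now assume the hypotheses of [17, Theorem 2]. Consider the auxiliary model in which $Y$ is independent of $X$ and has distribution $F(\cdot|x)$. In that model, Lemma 2(iii) with $D=v=0$ gives
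$$\sqrt k(\widehat\gamma_n-\gamma)=G+\sqrt k(\Gamma^\circ-\gamma)+o_{\mathbb P}(1),$$
where $G$ is independent of $\Gamma^\circ$. The left side converges to $\mathcal N(b,V(\gamma))$. This is [11, Theorem 3.5.4], applied given the number of covariates in $B$, which is $n_x(1+o_{\mathbb P}(1))$. Dividing characteristic functions gives $\sqrt k(\Gamma^\circ-\gamma)\xrightarrow{\mathbb P}b$. The variable $S$ has the same law in both models, so (1) and (10) yield $(C_2)$. ∎

**Proof of Theorem 3.** We use the notation $Z_1,Z_2,\kappa^*$ and the estimates (12) from the proof of Lemma 2. Put
$$f_i=1+\delta_i,\qquad a_i=f_i^2\sum_jw_{ij},\qquad a_i'=f_i\sum_jw_{ij}f_j .$$
Since 0 is a median of $\delta$, we have $\max_i|f_i-1|\xrightarrow{\mathbb P}0$. The row sums of $(w_{ij})$ equal 1, except for at most $J$ of them, which vanish. Hence the averages of $(a_i-1)^2$ and of $(a_i'-1)^2$ tend to 0 in probability. By the symmetry of $(w_{ij})$,
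$$\bar a-\overline{a'}=\frac1{2k}\sum_{i,j}w_{ij}(f_i-f_j)^2=o_{\mathbb P}(k^{-1/2}).$$

Divide the numerator and the denominator in $\widetilde\gamma_n$ by $k\operatorname{med}(e)^2$. The numerator becomes
$$\bar a\kappa^*+\frac1k\sum_ia_i(\zeta_i^2-\kappa_i)+\frac1k\sum_ia_i(\kappa_i-\kappa^*)=\bar a\kappa^*+Z_2+o_{\mathbb P}(k^{-1/2}).$$
Indeed, $a_i$ may be replaced by 1 in the first sum by the conditional Chebyshev inequality, and in the second because $\operatorname{osc}(\kappa)=O_{\mathbb P}(k^{-1/2})$. Then (12) applies.

The denominator becomes
$$\overline{a'}+\frac2k\sum_ia_i'(\zeta_i-1)+\frac1k\sum_{i,j}w_{ij}f_if_j(\zeta_i-1)(\zeta_j-1).$$
Since $w_{ii}=0$ and $\sum_{i,j}w_{ij}^2\le2J$, the last term is conditionally centered with conditional variance $O(J/k^2)=o(1/k)$. So the denominator equals $\bar a+2Z_1+o_{\mathbb P}(k^{-1/2})$.

As $\bar a\xrightarrow{\mathbb P}1$, the ratio is $\kappa^*+Z_2-2\kappa_0Z_1+o_{\mathbb P}(k^{-1/2})$. The last step of the proof of Lemma 2 then gives $\widetilde\gamma_n=\mathbb E_\pi\Gamma+G/\sqrt k+o_{\mathbb P}(k^{-1/2})$, and $(C_2)$ concludes. ∎

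### 5.3 Examples and rates of convergence

**Lemma 4.** *Assume $(H)$ and (4), and let $\varrho_n=m^{-r}+\operatorname{osc}(\gamma(\cdot))$. Then $(C_1)$ holds. For every sequence $s\sim1/m$, uniformly in $x'\in B$,*
$$p_s(x')\sim1/m,\qquad\Gamma_s(x')=\gamma(x')+(C_0+o(1))m^{-r},\qquad\kappa_s(x')=\kappa_0+O(\varrho_n).$$
*If $\gamma>0$, then $\delta_s(x')=O(\varrho_n)$. If $\gamma<0$, there are numbers $\ell_s\sim c(x)m^\gamma$ such that*
$$\delta_s(x')=\frac{g(x')-\operatorname{med}(g)}{\ell_s}+O(\varrho_n).$$

**Proof of Corollary 1.** By (5), $\varrho_n=O(k^{-1/2})$. By Lemma 4, the density $p_s/s$ of $\pi_s$ with respect to the law of $X$ given $X\in B$ tends uniformly to 1. Together with (5) and the expansions of $\Gamma_s$ and $\kappa_s$, this gives $(C_2)$ with the stated $b$. It also shows that variances under the two laws are asymptotically equivalent, because $\operatorname{Var}(Z)=\inf_t\mathbb E(Z-t)^2$.

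Next, $\sup_B|\delta_s|\to0$. The first part of (2) therefore holds, and the truncation in the second part is inactive. Finally, $k^{1/4}\operatorname{Var}_{\pi_s}(\delta_s)^{1/2}$ is $o(1)$ if $\gamma>0$, and equals $(1+o(1))\sqrt{\tau_n}+o(1)$ if $\gamma<0$. Theorem 2 gives (i) and (ii). In case (iii), Lemma 4 yields the hypotheses of Theorem 3. ∎

**Proof of Corollary 2.** Let $N=\sqrt k$, so that $h^d\asymp N^{2+1/r}/n$. If $N=o(n^{\nu(j)})$, the definition of $\nu(j)$ gives
$$h^\alpha=o(1/N),\qquad m^{|\gamma|}h^\beta=o(N^{-j}). \tag{11}$$
Since $\log m\asymp\log N$, conditions (4) and (5) hold with $\lambda=1$ and $b_0=0$.

For $j=1/2$ we get $\tau_n\to0$, and Corollary 1(ii) applies. If $N\asymp n^{\nu(1/2)}$, then (11) holds with $O$ in place of $o$. Every subsequence then has a further subsequence along which $b_0$ and $\tau$ exist, which gives tightness.

For $j=j_*$ and $J$ congruent cubes, (11) gives
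$$k^{1/4}m^{|\gamma|}(hJ^{-1/d})^\beta=(k/J)^{\beta/d}\,o(1),$$
where the $o(1)$ does not depend on $J$. Let $J/k\to0$ slowly enough and apply Corollary 1(iii). ∎

**Proof of Proposition 3.** The function $\Psi(t)=t^\gamma(1-t^{-r}/3)$ is strictly decreasing on $[1,\infty)$. Conditions $(M_1^*)$ and $(H)$ hold, with $c=1$ and $\theta=-1/3$, so that $C_0>0$. Also $\varepsilon_n=m^{|\gamma|}h^\beta$. Let $\Phi$ be the distribution function of $\Psi(T)$. As $t\downarrow0$, we have $\Phi(t)\sim t^{1/|\gamma|}$ and $\Phi'(t)\sim t^{1/|\gamma|-1}/|\gamma|$. With $\ell(x')=g(x')-\log y_s$, we have $p_s=\Phi(\ell)$.

(i) Sufficiency follows from Lemma 4 and Theorem 1. Conversely, assume consistency. By Proposition 1 and Theorem 1, there is a nonrandom sequence $s\sim1/m$ along which $\delta_s\to0$ in $\pi_s$-probability. Since $\sup_Bp_s\to0$, we have $p_s\sim\ell^{1/|\gamma|}$ and $e_s\sim|\gamma|\ell/(1-\gamma)$ uniformly on $B\cap\{\ell>0\}$. So $\ell$, divided by a suitable nonrandom sequence, tends to 1 in $\pi_s$-probability.

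Let $\ell^*=\max_B\ell>0$. Given $X\in B$, the variable $g(X)/h^\beta$ has density $t^{1/\beta-1}/\beta$ on $[0,1]$. This density is bounded, and is bounded away from 0 on $[1/2,1]$. Suppose that $h^\beta\ge c_1\ell^*$ along a subsequence, for some $c_1\in(0,1]$. Given $X\in B$, the density of $\ell(X)/\ell^*$ is then $O(\ell^*/h^\beta)$ everywhere, and is of exactly this order on $[1-c_1/2,1]$. Passing to $\pi_s$ multiplies it by $(1+o(1))t^{1/|\gamma|}\mathbb 1_{\{0<t\le1\}}$ and renormalizes. The resulting density is bounded away from 0 on $[1-c_1/2,1]$, which contradicts the concentration of $\ell$.

Hence $h^\beta=o(\ell^*)$. Then $\ell\sim\ell^*$ uniformly on $B$, so $\ell^*\sim s^{|\gamma|}\sim m^\gamma$ and $\varepsilon_n\to0$.

(ii) Suppose that this rate is achieved. By (i), $\varepsilon_n\to0$, so Lemma 4 applies with $\varrho_n=m^{-r}$. Let $\sigma_\beta^2>0$ be the variance of the density $t^{1/\beta-1}/\beta$. Lemma 4 and the law of large numbers for the bounded variables $g(\Xi_i)/h^\beta$ give
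$$\sqrt D=(\sigma_\beta+o_{\mathbb P}(1))\varepsilon_n+O_{\mathbb P}(m^{-r}),\qquad v=O_{\mathbb P}(m^{-2r}),\qquad\max_i|u_i|=o_{\mathbb P}(1).$$
By (9), $H=\kappa_0D+o_{\mathbb P}(k^{-1/2})$. Lemma 2(iii) becomes
$$\widehat\gamma_n-\gamma=\frac{G+o_{\mathbb P}(1)}{\sqrt k}+(C_0+o_{\mathbb P}(1))m^{-r}+(\chi\sigma_\beta^2+o_{\mathbb P}(1))\varepsilon_n^2 .$$
Let $t_n=\max(k^{-1/2},m^{-r},\varepsilon_n^2)$. By considering the event $\{G>1\}$, we see that $\widehat\gamma_n-\gamma$ exceeds a fixed positive multiple of $t_n$ with probability bounded away from 0. But
$$n=kmh^{-d}=km\,(m^{|\gamma|}/\varepsilon_n)^{d/\beta}\ge t_n^{-1/\nu(1/2)},$$
so $t_n\ge n^{-\nu(1/2)}$. This is a contradiction.

(iii) Condition (1) implies consistency, so $\varepsilon_n\to0$. Take $s=1/m$. Then $\mathbb E[\Phi(\ell(X))\mid X\in B]=\Phi(\Psi(m))$, and all arguments of $\Phi$ here are uniformly equivalent to $m^\gamma$. By the mean value theorem, $\log y_s+\Psi(m)$ is an average of $g(X)$ given $X\in B$ with weights $1+o(1)$. Therefore
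$$\omega_n\ge\log y_s+\Psi(m)\sim h^\beta/(1+\beta).$$
As $q(m|x)\sim|\gamma|m^\gamma$, condition (1) forces $\varepsilon_n=o(k^{-1/2})$. Inserting this and $m^{-r}=O(k^{-1/2})$ into the above formula for $n$ gives $\sqrt k=o(n^{\nu(1)})$. ∎

**Proof of Corollary 3.** Condition $(M_1^*)$ holds with $a(t|x')=\sigma(x')U(t|x')/\sqrt{2\log t}$, so $(C_1)$ holds. For $s\sim1/m$, put $t(x')=(\log y_s-\mu(x'))/\sigma(x')$. These numbers tend to infinity and are uniformly equivalent on $B$. The average of their Gaussian tail probabilities is $s$, so $t(x')\sim\sqrt{2\log m}$.

For $Z$ standard normal, $\mathbb E[(Z-t)^j\mid Z>t]=j!\,t^{-j}(1+O(t^{-2}))$. Hence, uniformly on $B$,
$$e_s(x')=\frac{\sigma^2(x')}{\log y_s-\mu(x')}\left(1+O\left(\frac1{\log m}\right)\right)\sim\frac{\sigma(x)}{\sqrt{2\log m}},\qquad\kappa_s(x')=2+O\left(\frac1{\log m}\right).$$
Thus $\sup_B|\delta_s|=O(\operatorname{osc}(\sigma)+1/\sqrt{\log m})$, and Theorem 1 applies. Under the additional assumptions, (3) holds and $(C_2)$ holds with $b=\lambda\sigma(x)$. Theorem 2 concludes. ∎

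## 6 Proofs of the auxiliary results

**Proof of Lemma 1.** Given $X\in B$, write $Y=U(1/W|\Xi)$, with $W$ uniform on $(0,1)$ and independent of $\Xi$. Order the pairs $(Y,-W)$ lexicographically. Let $R$ be the probability, given $(Y,W)$, that an independent copy of the pair is larger. The pair has no atoms, so $R$ is uniform on $(0,1)$, and $Y=U_h(1/R|x)$ almost surely. Exceeding $y_s$ is understood as the event $\{R<s\}$, which coincides almost surely with $\{Y>y_s\}$ when $F_h(\cdot|x)$ is continuous.

For fixed $\Xi$, $R$ is nondecreasing in $W$. So $\{R<s\}=\{W<p_s(\Xi)\}$ almost surely. Given this event, $\Xi$ has law $\pi_s$, the variable $T=p_s(\Xi)/W$ is standard Pareto and independent of $\Xi$, and $Y=U(T/p_s(\Xi)|\Xi)$.

Give each observation outside $B$ an independent $R_i$, uniform on $(1,1/\mathbb P(X\in B))$. Then $R_1,\dots,R_n$ are independent and uniform on $(0,1/\mathbb P(X\in B))$. Let $S$ be the $(k+1)$th smallest, which has the required law. Given $S=s<1$, the threshold is $y_s$. The $k$ observations with $R_i<s$, taken in their original order, are then independent with the conditional law just described. On $\{S\ge1\}$, take the $\Xi_i$ arbitrary and the $T_i$ to be fresh Pareto variables. Finally, $\mathbb P(S\ge1)\to0$ and $\mathbb P(\max_iT_i>z_n)\le k/z_n\to0$. ∎

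**Proof of Lemma 2.** By $(C_1)$, the conditional fourth moments of the $\zeta_i$ are uniformly bounded. Moreover $\zeta_i^j-\zeta^j(T_i)\to0$ in conditional $L^2$ for $j=1,2$, uniformly in $i$. In particular $\kappa\to\kappa_0$ uniformly and $v\xrightarrow{\mathbb P}0$.

(i) Given $\mathcal F$, $M_1$ has mean $\bar e=\gamma_++o_{\mathbb P}(1)$ and variance $O(1/k)$. Next, $M_2>M_1^2>0$ unless all the $L_i$ are equal. The conditional probability that $L_1=L_2$ is at most the largest conditional atom of $\zeta_1$. This tends to 0 because $\zeta(T)$ has a continuous law.

For $\mathcal F$-measurable weights $a_i\ge0$ with sum 1 and for $t>0$, Markov's inequality gives
$$\mathbb P\Big(\sum_ia_i\zeta_i^2<\frac{t^2}2\,\Big|\,\mathcal F\Big)\le\mathbb P\Big(\sum_ia_i\mathbb 1_{\{\zeta_i<t\}}>\frac12\,\Big|\,\mathcal F\Big)\le2\,\mathbb P(\zeta(T)<2t)+\frac{2\eta}t .$$
So $\sum_ia_i\zeta_i^2$ is bounded away from 0 in probability, and it is also tight. The same holds with $\zeta(T_i)$ in place of $\zeta_i$.

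Weights proportional to $u_i^2$ give the two comparisons between $H$ and $D$, which are trivial when $D=0$. Weights proportional to $e_i^2$ give $M_2/\bar e^2=(1+D)\sum_ia_i\zeta_i^2$. Since $M_1/\bar e$ has conditional mean 1, it is tight, and $D=O_{\mathbb P}(M_2/M_1^2)$ follows.

(ii) and (iii). Let $\kappa^*=\mathbb E_\pi\kappa$ and $Z_j=k^{-1}\sum_i[\zeta^j(T_i)-\mathbb E\zeta^j(T)]$. Chebyshev's inequality, given $\mathcal F$ for the first line and given $S$ for the second, yields
$$\begin{aligned}\frac1k\sum_i(\zeta_i-1)&=Z_1+o_{\mathbb P}(k^{-1/2}),&\qquad\frac1k\sum_i(\zeta_i^2-\kappa_i)&=Z_2+o_{\mathbb P}(k^{-1/2}),\\ \bar e&=\mathbb E_\pi e+o_{\mathbb P}(k^{-1/2}),&\bar\kappa&=\kappa^*+o_{\mathbb P}(k^{-1/2}).\end{aligned} \tag{12}$$
Because $\sum_iu_i=0$, we have the identities
$$\frac{M_1}{\bar e}=\frac1k\sum_i\zeta_i+\frac1k\sum_iu_i(\zeta_i-1),$$
$$\frac{M_2}{\bar e^2}=\frac1k\sum_i\zeta_i^2+\frac2k\sum_iu_i(\zeta_i^2-\kappa_i)+\frac2k\sum_iu_i(\kappa_i-\kappa^*)+\frac1k\sum_iu_i^2\zeta_i^2 .$$
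The second term on the right of each identity is conditionally centered and is $O_{\mathbb P}(\sqrt{D/k})$. The third term of the second identity is $O_{\mathbb P}(\sqrt{vD})$ by the Cauchy–Schwarz inequality. Its last term is $H+o_{\mathbb P}(D)$ by the conditional Markov inequality. This proves (ii).

If $D=o_{\mathbb P}(1)$, the same estimates give
$$\frac{M_2}{M_1^2}=\kappa^*+Z_2-2\kappa_0Z_1+H+o_{\mathbb P}(k^{-1/2}+D)+O_{\mathbb P}(\sqrt{vD}),$$
$$M_1=\mathbb E_\pi e+\gamma_+Z_1+o_{\mathbb P}(k^{-1/2}).$$
Apply the mean value theorem to $\phi$ between $\kappa^*$ and $M_2/M_1^2$, both of which tend to $\kappa_0$. Taylor's formula also gives $\phi(\kappa^*)=\mathbb E_\pi\phi(\kappa)+O(v)$. Adding $M_1$ proves (iii). ∎

**Proof of Lemma 3.** Let $\Sigma=\overline{\delta^2}-(\bar\delta)^2$. Then
$$u_i=\frac{\delta_i-\bar\delta}{1+\bar\delta},\qquad D=\frac\Sigma{(1+\bar\delta)^2}.$$
As 0 is a median of $\delta$, with probability tending to 1 at most $2k/3$ of the $\delta_i$ are positive and at most $2k/3$ are negative. The Cauchy–Schwarz inequality then gives $(\bar\delta)^2\le\frac23\overline{\delta^2}$. Hence
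$$(\bar\delta)^2\le2\Sigma,\qquad\Sigma\le\overline{\delta^2}\le3\Sigma,\qquad D\ge\frac\Sigma{(1+\sqrt{2\Sigma})^2}. \tag{13}$$

(i) By (13), $D\xrightarrow{\mathbb P}0$ if and only if $\overline{\delta^2}\xrightarrow{\mathbb P}0$. The latter holds if and only if
$$\mathbb E\big[\exp(-\overline{\delta^2})\,\big|\,S\big]=\big(1-\mathbb E_\pi[1-\exp(-\delta^2/k)]\big)^k\xrightarrow{\mathbb P}1 .$$
The inequalities $(t\wedge1)/2\le1-\exp(-t)\le t\wedge1$ for $t\ge0$ give the claim.

(ii) By (13), condition (6) is equivalent to
$$\max_i|\delta_i|=o_{\mathbb P}(k^{1/4})\qquad\text{and}\qquad\sqrt k\,\Sigma\xrightarrow{\mathbb P}\tau, \tag{14}$$
since either condition implies $\bar\delta\xrightarrow{\mathbb P}0$. We have $\delta>-1$ and
$$\mathbb P\big(\max_i\delta_i\le tk^{1/4}\,\big|\,S\big)=[1-\pi(\delta>tk^{1/4})]^k .$$
So the first parts of (2) and (14) are equivalent. Assume that they hold.

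We may then replace $\delta$ by $\delta^*=\delta\wedge k^{1/4}$ in $\Sigma$. Let $\sigma_*^2=\operatorname{Var}_\pi(\delta^*)$ and $\mu_*=\mathbb E_\pi[(\delta^*)^2]=\mathbb E_\pi(\delta^2\wedge\sqrt k)$. Since 0 is a median of $\delta^*$, we have $(\mathbb E_\pi\delta^*)^2\le\mu_*/2$, and so
$$\sigma_*^2\le\mu_*\le2\sigma_*^2. \tag{15}$$
For every $t>0$ and all large $n$,
$$\operatorname{Var}\big(\sqrt k\,\overline{(\delta^*)^2}\,\big|\,S\big)\le\mathbb E_\pi[(\delta^*)^4]\le t^2\sqrt k\,\mu_*+k\,\pi(\delta>tk^{1/4}).$$
Also $(\overline{\delta^*})^2-(\mathbb E_\pi\delta^*)^2=O_{\mathbb P}(\mu_*/\sqrt k)$. Together with (15), these bounds give
$$\sqrt k\,\Sigma=\sqrt k\,\sigma_*^2+o_{\mathbb P}(1+\sqrt k\,\sigma_*^2).$$
Hence the second parts of (2) and (14) are equivalent.

(iii) Use (15) and Markov's inequality $k\,\pi(\delta>tk^{1/4})\le\sqrt k\,\mu_*/t^2$, valid for $t\le1$. ∎

**Proof of Lemma 4.** By $(H)$ and (4), $\Psi(mt|x')\sim c(x)(mt)^\gamma$ uniformly on $B$ for each fixed $t>0$. Since $\varepsilon_n\to0$, for fixed $t_1<t_2$ and large $n$ we have
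$$\sup_BU(mt_1|\cdot)<\inf_BU(mt_2|\cdot).$$
Thus $p_s$ cannot take on $B$ both a value above $1/(mt_1)$ and a value below $1/(mt_2)$. Its average is $s\sim1/m$. Choosing first $t_1<t_2<1$ and then $1<t_1<t_2$ shows that $p_s\sim1/m$ uniformly.

We have $y_s=U(1/p_s(x')|x')$ and, by (4), $p_s(x')^{r(x')}\sim m^{-r}$. Uniformly in $z\ge1$ and $x'\in B$, condition $(H)$ therefore gives
$$\Lambda_s(z|x')=\begin{cases}\gamma(x')\log z+\theta m^{-r}(z^{-r}-1)+o(m^{-r})&\text{if }\gamma>0,\\[1mm] \ell(x')\left[1-z^{\gamma(x')}+\theta m^{-r}z^\gamma(1-z^{-r})+o(m^{-r})\right]&\text{if }\gamma<0,\end{cases}$$
where $\ell(x')=g(x')-\log y_s\sim c(x)m^\gamma$. This implies $(C_1)$ and $\kappa_s=\kappa_0+O(\varrho_n)$.

It also gives $e_s=\gamma+O(\varrho_n)$ if $\gamma>0$, and $e_s=\frac{|\gamma|}{1-\gamma}\,\ell\,(1+O(\varrho_n))$ if $\gamma<0$. The smallest median is monotone and commutes with increasing affine maps. The formulas for $\delta_s$ follow, with $\ell_s=\operatorname{med}(g)-\log y_s$.

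To expand $\Gamma_s$, we use $\mathbb ET^{-t}=(1+t)^{-1}$ and $\mathbb E[T^{-t}\log T]=(1+t)^{-2}$ for $t\ge0$. If $\gamma>0$, then up to terms $o(m^{-r})$,
$$e_s(x')=\gamma(x')-\theta m^{-r}\frac r{1+r},\qquad\kappa_s(x')=2\left[1+\theta m^{-r}\frac{r^2}{\gamma(1+r)^2}\right].$$
If $\gamma<0$, then $r\le|\gamma|$ and, to the same order,
$$e_s(x')=\frac{|\gamma|c(x)}{1-\gamma}\,m^\gamma,\qquad\kappa_s(x')=\frac{2-2\gamma(x')}{1-2\gamma(x')}\left[1+\theta m^{-r}\frac{r(r-\gamma)}{\gamma(1-\gamma+r)(1-2\gamma+r)}\right].$$
Substituting into $\Gamma_s=e_s+\phi(\kappa_s)$ and using $\kappa_0\phi'(\kappa_0)=\chi$ gives the constant $C_0$. ∎
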